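# Separate Markets Reach Near-Optimal Allocations in Logarithmically Many Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast $n$ divisible goods can be allocated when, as in Kakhbod's mechanism, the tax on a good depends only on messages about that good. The $m$ agents have fixed, bounded, continuous concave utilities and best respond in each time slot. We construct a budget-balanced mechanism that computes the price of each good from the exactly observed past demand for that good alone. The markets share only a clock, a numbering, the parameters and a random string fixed in advance. For a prescribed $\varepsilon$, prices stop changing after $\mathrm{poly}(n)\log(m/\varepsilon)$ slots. With probability at least $1-\varepsilon$ the allocation is then feasible, individually rational and within $\varepsilon$ of the optimal welfare. Earlier allocations may be infeasible. A deterministic version takes $\mathrm{poly}(n)\log^2(m/\varepsilon)$ slots. Conversely, every mechanism that gives agents what they request needs $\Omega(\log(1/\varepsilon))$ slots in the worst case over utilities and ties, even if its taxes depend on all messages.

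## I. Introduction

### A. Motivation and Challenges

Kakhbod [1] proposes a mechanism for sharing capacity-constrained goods among agents with private concave utilities. Its goals are budget balance, individual rationality, and convergence of best responses to an optimal allocation. It keeps a separate account for each good. The tax on good $l$ varies with time and remembers the past, but it uses only messages about good $l$, although an agent's utility may couple many goods. No rate of convergence is given. We ask how fast any mechanism with this structure can be.

Good-by-good price adjustment is standard in networks [2], [3] and in tâtonnement. Its known geometric rates need curvature bounds or special preferences, such as substitutes or CES utilities [4], [5]. For general concave utilities, the best bound we know is $O(1/\varepsilon)$ slots, attained for example by the alternating direction method [6], [7]. Polylogarithmic dependence on $1/\varepsilon$ is known when one coordinator sees the demand for all goods [8]–[10]. We show that the coordinator is unnecessary.

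The starting point is that a price in one market can move demand in another, and so can carry a signal. Signalling through the controlled system, and decomposition into strongly connected parts, are classical for known linear systems [11], [12]. Learning rules for finite games also exploit the players' effects on one another, under interdependence or genericity assumptions [13], [14]. Our setting has two difficulties.

First, the influence of one market on another is unknown. It may be absent, or present only at prices that are hard to find. A market also cannot see who is affected by its price.

Second, each of our signals carries one bit. A cutting-plane method takes about $\log(1/\varepsilon)$ steps, and sending each gradient costs about $\log(1/\varepsilon)$ bits, as in [15]. To reach the optimal order, the number of bits per step must be independent of $\varepsilon$.

### B. Contribution of the paper

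Under the assumptions of Section II, we prove two results.

1. For each $\varepsilon\in(0,1/2]$ there is a randomized mechanism with separate markets that has the following properties.

   - **(P1)** The budget of each good is balanced at every message profile in every slot.
   - **(P2)** Prices are constant after $\mathrm{poly}(n)\log(m/\varepsilon)$ slots.
   - **(P3)** With probability at least $1-\varepsilon$, the final allocation is feasible, individually rational and within $\varepsilon$ of the optimal welfare.

   Without randomness, $\mathrm{poly}(n)\log^2(m/\varepsilon)$ slots suffice.

2. The dependence on $\varepsilon$ in (P2) is optimal among all mechanisms that give agents what they request, whether or not their markets are separate.

We use none of the results of [1]. We adapt several known tools and prove the versions we need: shallow cuts [16], the pyramid construction of Nemirovski and Yudin [8], [17], fingerprints of sums [18], and error correction by backtracking [19], [20]. The lower bound uses the observation behind Maskin monotonicity [21].

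### C. Organization of the paper

Section II sets out the model. Section III constructs the mechanism, and Section IV states its properties and the lower bound. Section V concludes. All proofs are in the Appendix.

## II. Model and Objectives

### A. General Model

There are agents $1,\dots,m$ and goods $1,\dots,n$. Agent $i$ may request the goods in $\mathcal L_i$. The set $\mathcal A_l=\{i:l\in\mathcal L_i\}$ has at least two members for every $l$. Units are chosen so that every capacity is $1$.

The utility $U_i:[0,1]^{\mathcal L_i}\to\mathbb R$ is private, fixed over time, continuous and concave, with $U_i(0)=0$ and $U_i\le1$. Any known upper bound can be made $1$ by changing the unit of money. The centralized problem is

$$
\max\ \sum_i U_i(x_i)\qquad\text{subject to}\qquad \sum_{i\in\mathcal A_l}x_{i,l}\le1\quad\text{for all } l. \tag{1}
$$

An allocation is *$\varepsilon$-optimal* if it is feasible in (1) and its welfare is within $\varepsilon$ of the maximum.

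A *mechanism* runs in slots $t=1,2,\dots$. It may use a random string $\omega$, drawn before the first slot and independent of the utilities. Message sets are arbitrary, but each message of agent $i$ includes a request $x_i\in[0,1]^{\mathcal L_i}$. As in [1], the requests are the allocation of the slot.

In each slot, agent $i$ sends a message that maximizes $U_i(x_i)$ minus its anticipated tax. The anticipated tax may be any function of its own message, all earlier messages and $\omega$. We require that maximizers exist. This covers the dynamic of [1], in which an agent expects the others to repeat their last messages. Agents do not plan for later slots.

### B. Separate markets and the Objective

We call the rule that prices good $l$ *market $l$*. Our mechanism obeys the following restrictions.

- **(A1)** Market $l$ knows $n$, $m$, $\varepsilon$, its index $l$, the slot number and $\omega$.
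- **(A2)** Its price depends otherwise only on the past total demands for good $l$, which it reads exactly.
- **(A3)** The taxes on good $l$ depend only on that price and on the current requests for good $l$.

The objective is (P1)–(P3). An outcome is *individually rational* if each agent's utility is at least its total tax.

Throughout, $\mathrm{poly}(n)$ denotes a quantity at most $Kn^K$ for an absolute constant $K$, and $|\cdot|$ is the Euclidean norm. We put

$$
b=\log\frac{2nm}{\varepsilon},\qquad \mu=\frac{\varepsilon}{4(n+m)},\qquad \delta=\frac{\mu}{2n^2}.
$$

## III. A mechanism for separate markets

### A. The components of the mechanism

**Message space.** Agent $i$ sends only its request $x_i$.

**Outcome function.** In each slot market $l$ posts a price $p_l\in\mathbb R$. With $q_l(x)=p_lx+\mu x^2/2$, the tax of agent $i$ on good $l$ is

$$
\tau_{i,l}=q_l(x_{i,l})-\frac1{|\mathcal A_l|-1}\sum_{j\in\mathcal A_l\setminus\{i\}}q_l(x_{j,l}). \tag{2}
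$$

The rebate does not depend on $x_i$, so agent $i$ has the unique best response

$$
x_i(p)=\arg\max_{x\in[0,1]^{\mathcal L_i}}\Big\{U_i(x)-\sum_{l\in\mathcal L_i}q_l(x_l)\Big\}. \tag{3}
$$

These requests form a stationary profile of the slot's game in the sense of [1]: no unilateral deviation is profitable. Define

$$
D_l(p)=\sum_{i\in\mathcal A_l}x_{i,l}(p),\qquad S(p_l)=\min\{1,p_l/\mu\}-\mu,\qquad F_l(p)=S(p_l)-D_l(p).
$$

After a slot with price vector $p$, market $l$ knows $F_l(p)$.

**Pairs.** Each market keeps a *base price*, initially $0$. The markets also keep a list of *pairs*, initially empty. A pair consists of an index $k$, its *sender*, and two previously posted price vectors $p',p''$ that agree outside coordinate $k$. Market $l$ knows the sender, its own two prices and its own two readings. It *hears* the pair if

$$
|F_l(p')-F_l(p'')|>\delta/n .
$$

Draw an arc $k\to l$ when $l$ hears a pair with sender $k$. Let $\mathrm{Up}(l)$ be the set of markets with a directed path to $l$, including $l$ itself.

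**Broadcasts.** A *sweep* uses one slot for each pair. The sender posts its first or second price, according to the bit it wishes to send. Every other market posts its unique price in the pair. Since demands repeat exactly, each market that hears the pair learns the bit. Thus a sweep sends one bit from each market along all its outgoing arcs.

In a *broadcast*, each market holds one bit. For every index $k$ and every $v\in\{0,1\}$, the markets make $n$ sweeps. At the start of these sweeps only market $k$ can be marked, and it is marked if its bit is $v$. Marked markets send $1$, the others send $0$, and a market that receives $1$ becomes marked. After all $2n^2$ sweeps, market $l$ knows $\mathrm{Up}(l)$ and the bit of each of its members.

### B. The dynamic of the mechanism

There are $n^2$ phases. Phase $j$ has three parts, whose lengths are fixed in advance.

**1. Forming groups.** Using $n+1$ broadcasts, market $l$ learns $\mathrm{Up}(l)$ and the sets $\mathrm{Up}(k)$ for $k\in\mathrm{Up}(l)$. It therefore knows its strongly connected component $G(l)$, which we call its *group*. The *key* of the group is $(|\mathrm{Up}(l)|,\min G(l))$. Different groups have different keys.

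**2. Clearing the groups in turn.** Each of the $n^2$ possible keys receives a window, in lexicographic order. A window has $N+1$ rounds, where $N$ is given by Lemma 2 below. A round consists of one *evaluation slot* and one broadcast. Markets outside the window's group post their base prices in evaluation slots, and take part in broadcasts with bit $0$.

In the first round the members also post their base prices, and broadcast whether $|F_l|\le j\delta$. If this holds for every member, they keep their base prices. Otherwise they run the search of Lemma 2 and adopt its output as their new base prices. In unused rounds they behave like nonmembers.

**3. Recording pairs.** Give market $l$ the label $(|\mathrm{Up}(l)|,\min G(l),l)$. For each triple $\lambda\in\{1,\dots,n\}^3$, in lexicographic order, the markets post two vectors. In the first, markets with label less than $\lambda$ post their new base prices, and the others post their base prices from the start of the phase. The second is defined in the same way with "at most $\lambda$". The two vectors are added to the list as a pair, whose sender is the last entry of $\lambda$.

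After the last phase, every market posts its base price forever.

### C. Interpretation of the mechanism

Each group clears its goods after all markets known to influence it have cleared theirs. If it is substantially disturbed later in the phase, the cause is a market that was not known to influence it. Part 3 replays the price changes one at a time and turns that disturbance into a new arc. So a phase either nearly clears all markets or enlarges some set $\mathrm{Up}(l)$.

No market needs to learn who hears it, or that the process has succeeded. The graph may stay disconnected.

**Remark 1.** Feasibility and individual rationality are guaranteed only after the last phase. Before then, prices may be negative or large, and demand may exceed capacity. The polynomial in $n$ has high degree, and we have not optimized it.

## IV. Properties of the mechanism

We first show that it is enough to make all the readings $F_l$ small. We then show that a group can do this for its own members, and that the phases do it for all markets. The main theorem and the lower bound follow.

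**Lemma 1.**

1. $F=(F_1,\dots,F_n)$ is the gradient of a convex function $f$ on $\mathbb R^n$, and is Lipschitz with constant $\Lambda=(m+1)/\mu$.
2. If $|F_l(p)|\le\mu$, then $p_l\ge0$.
3. If the prices outside a set $G$ are fixed and nonnegative, then $f$, as a function of the remaining prices, has a minimizer in $[0,2m]^G$.
4. If $|F_l(p)|\le\mu$ for all $l$, then $x(p)$ is $\varepsilon$-optimal and, with the taxes (2), individually rational.

The next lemma overcomes the second difficulty of Section I.

**Lemma 2.** Let the prices outside $G$ be fixed and nonnegative. Suppose that members of $G$ can announce bits to one another, and can make evaluations in which each posts a price and reads its own $F_l$. There is a search that uses at most $N=\mathrm{poly}(n)\,b$ evaluations and announced bits and, with probability at least $1-\varepsilon/n^3$, outputs prices at which $|F_l|\le\delta$ for all $l\in G$. There is also a deterministic search that always succeeds, with $N=\mathrm{poly}(n)\,b^2$.

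**Lemma 3.** If all searches made so far have succeeded, all base prices are nonnegative. If every search succeeds, the final base prices satisfy $|F_l|\le\mu$ for all $l$.

**Theorem 4.** Let $\varepsilon\in(0,1/2]$. The mechanism of Section III obeys (A1)–(A3) and has properties (P1)–(P3) for every utility profile in the model of Section II. With the deterministic search, it has (P1), its prices are constant after $\mathrm{poly}(n)\log^2(m/\varepsilon)$ slots, and the conclusion of (P3) always holds.

Finally, neither communication between markets nor more elaborate taxes can improve the order in $\varepsilon$.

**Theorem 5.** There is an absolute constant $c>0$ with the following property. Fix any sets $\mathcal L_i$ and any mechanism as in Section II-A. Suppose that for every utility profile, with probability at least $1/2$ over $\omega$, every sequence of best responses gives an $\varepsilon$-optimal allocation in slot $T$. Then $T\ge c\log(1/\varepsilon)$.

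## V. Conclusion

For a fixed set of agents and goods in the model of Section II, the least number of slots in which a randomized mechanism can guarantee an $\varepsilon$-optimal allocation with probability $1/2$ is $\Theta(\log(1/\varepsilon))$. This order is attained with the good-by-good structure of [1], with a balanced budget, and with prices that use only total demand. We leave open the best dependence on the number of goods, and whether deterministic separate markets can attain the same order.

## Appendix

### Proof of Lemma 1

Let $V_i(p)\ge0$ be the maximum value in (3). The objective there is $\mu$-strongly concave. Hence $V_i$ is convex and differentiable, and its gradient $-x_i(p)$, extended by zeros, is $(1/\mu)$-Lipschitz. The function $S$ is nondecreasing and $(1/\mu)$-Lipschitz. So part 1 holds with

$$
f(p)=\sum_iV_i(p)+\sum_l\int_0^{p_l}S(r)\,dr .
$$

If $|F_l(p)|\le\mu$, then

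$$
\min\{1,p_l/\mu\}-2\mu\le D_l\le\min\{1,p_l/\mu\}. \tag{4}
$$

As $D_l\ge0$, part 2 follows. Also, $V_i\ge0$ and $U_i\le1$ give, at every $p$,

$$
\sum_lp_lD_l\le m. \tag{5}
$$

For part 3, the integral tends to $+\infty$ as $p_l\to\pm\infty$, so a minimizer exists. At a minimizer $F_l=0$ for $l\in G$, so all prices are nonnegative. If $l\in G$ and $p_l>\mu$, then $D_l\ge1/2$, and (5) gives $p_l\le2m$.

For part 4, feasibility follows from (4). If $p_l\le\mu$, then $p_l(1-D_l)\le\mu$. Otherwise $p_l(1-D_l)\le2\mu p_l\le4\mu p_lD_l$. Let $y$ be feasible, so that $\sum_i|y_i|^2\le n$. By (3) and (5),

$$
\sum_iU_i(y_i)-\sum_iU_i(x_i(p))\le\sum_lp_l(1-D_l)+\frac{\mu n}2\le\mu n+4\mu m+\frac{\mu n}2\le\varepsilon .
$$

Agent $i$'s payoff is $V_i(p)\ge0$ plus its rebates. These are nonnegative because $p\ge0$. ∎

### Proof of Lemma 2

We first allow a third operation, a *zero test*. Each member holds an integer, and all learn whether the sum is zero. We give a deterministic search with $\mathrm{poly}(n)\,b$ operations and then remove the zero tests. All arbitrary choices follow fixed rules, so the members make them identically.

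**Notation.** Let $d=|G|$, and regard $f$ as a function on $\mathbb R^d$. Let $p^*$ be the minimizer in Lemma 1, and put $\Phi=f-f(p^*)\ge0$. We use the constants

$$
\kappa=\frac1{8n},\qquad J=\Big\lceil32n^2\ln\frac{12\sqrt n}{\kappa^2}\Big\rceil,\qquad R=\frac{2^{J+1}\sqrt n}{\kappa},
$$

$$
\theta=\frac{\kappa}{3n},\qquad \eta=\frac{\kappa}{3R^2},\qquad \Gamma=\frac{104R^3}{\theta^2\eta}.
$$

They depend only on $n$, and $\log\Gamma=\mathrm{poly}(n)$.

The members maintain a number $\sigma>0$ and an ellipsoid $E=\{p_0+Bw:|w|\le1\}$ containing $p^*$. Both are known to all of them. We describe points by the coordinate $w$, so that $E$ is the unit ball. Let $g=B^{\mathsf T}\nabla f$ be the gradient in this coordinate, and let $u(z)=g(z)/|g(z)|$. Whenever $g(z)\ne0$, convexity and $\Phi(z)\ge0$ give

$$
u(z)\cdot(w-z)\le\frac{\Phi(w)}{|g(z)|}\qquad\text{for all } w. \tag{6}
$$

Call a unit vector $v$ *valid* if $v\cdot w\le4\kappa$ for every $w\in E$ with $\Phi(w)\le\kappa\sigma$. By (6), a unit vector $v$ is valid if some point $z$ satisfies

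$$
|g(z)|\ge\sigma,\qquad u(z)\cdot z\le2\kappa,\qquad |v-u(z)|\le\kappa. \tag{7}
$$

We need two auxiliary lemmas.

**Lemma 6.** With $\mathrm{poly}(n)$ operations, the members can *measure* any commonly known point $z$. The result is either the word *high*, in which case $|g(z)|>\Gamma\sigma$, or a vector $\hat g$ with $|\hat g-g(z)|\le\kappa\sigma$.

*Proof.* They evaluate at $z$. Put $\alpha=\kappa\sigma/n^2$ and $Q=\lceil\Gamma n^2/\kappa\rceil+n$. For each coordinate $j$, member $l$ computes $\lfloor B_{lj}F_l/\alpha\rfloor$ and announces its residue modulo $2Q+1$. This takes $\mathrm{poly}(n)$ bits. The sum $Z_j$ of these integers satisfies $|g_j(z)-\alpha Z_j|\le n\alpha$.

Everyone now knows the integer $\hat Z_j\in[-Q,Q]$ congruent to $Z_j$. A zero test decides whether $Z_j=\hat Z_j$. If this holds for all $j$, return $\hat g=\alpha\hat Z$. Otherwise some $|Z_j|$ exceeds $Q$, so $|g_j(z)|>\Gamma\sigma$, and the result is high. ∎

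When a measurement returns $\hat g$ with $|\hat g|>2\sigma$, we have

$$
|g(z)|\ge\sigma,\qquad \Big|\frac{\hat g}{|\hat g|}-u(z)\Big|\le\frac{2\kappa\sigma}{|\hat g|}\le\kappa. \tag{8}
$$

A high result gives no direction. The next lemma finds a direction without learning how large the gradient is.

**Lemma 7.** Suppose the members know a point $a$ with $|a|\le R$ such that $\Phi\le12\sigma$ on the ball of radius $1/R$ about $a$. Suppose a point $y$ with $|y|\le\kappa$ has been measured high. Then they can find a valid vector with $\mathrm{poly}(n)$ measurements.

*Proof.* Call a measured point *medium* if the result is a vector with $|\hat g|>25R\sigma$, and *low* if it is a vector with $|\hat g|\le25R\sigma$. We will measure only points within distance $\kappa/R$ of the segment $[a,y]$. We record two facts about such a point $z$.

If $z$ is low, then $\Phi(z)\le|g(z)|\,|z-p^*|\le52R^2\sigma$.

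If $z$ is medium or high, then $u(z)\cdot z\le2\kappa$. To see this, write $u=u(z)$. We have $|g(z)|\ge24R\sigma$, so (6) with $w=a+u/R$ gives $u\cdot(z-a)\ge1/(2R)$. The point $z_0$ of the segment nearest to $z$ therefore has $u\cdot(z_0-a)>0$. Hence $u\cdot(y-a)>0$, so $u\cdot z_0\le u\cdot y\le\kappa$ and $u\cdot z\le2\kappa$.

By (7) and (8), any medium point gives a valid vector, and we stop if one appears. Assume that none does.

*Bisection.* Start with $y_0=a$ and $y_1=y$. Measure their midpoint, and let it replace $y_0$ if it is low and $y_1$ if it is high. After $O(\log R)$ steps, $|y_1-y_0|\le\eta$. Put $a'=(1-\eta)y_0+\eta a$. This point lies on the segment, and $|y_1-a'|\le3\eta R=\kappa/R$. By convexity, $\Phi\le52R^2\sigma$ on the ball of radius $\eta/R$ about $a'$.

Let $z$ be high, and put $\rho=|z-a'|$. For every $w$ with $\Phi(w)\le52R^2\sigma$, inequality (6) gives

$$
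u(z)\cdot(w-z)\le\frac{52R^2}{\Gamma}=\frac{\theta^2\eta}{2R}. \tag{9}
$$

Taking $w=a'+(\eta/R)u(z)$ shows that

$$
\rho\ge u(z)\cdot(z-a')\ge\frac{\eta}{2R}. \tag{10}
$$

In particular, the right side of (9) is at most $\theta^2\rho$.

*Pyramids.* Start with $z=y_1$. Put $e_1=(z-a')/\rho$, complete it to an orthonormal basis $e_1,\dots,e_d$, and measure the points

$$
z-\theta^2\rho\,e_1\pm\theta\rho\,e_j,\qquad j=2,\dots,d.
$$

Their squared distance from $a'$ is $(1-\theta^2+\theta^4)\rho^2\le(1-\theta^2/2)\rho^2$. If one of them is high, it replaces $z$ and we repeat. All measured points stay within $\kappa/R$ of $a'$. By (10), there are only $O(\theta^{-2}\log R)$ repetitions.

At the last one all the points are low (vacuously so if $d=1$). Write $u_j=u(z)\cdot e_j$. Then (9) gives $|u_j|\le2\theta$ for $j\ge2$, and (10) gives $u_1>0$. Therefore

$$
|u(z)-e_1|^2=2(1-u_1)\le2(1-u_1^2)\le8n\theta^2\le\kappa^2 .
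$$

By (7), $e_1$ is valid. ∎

**The search.** Initially $E$ is the ball of radius $R_0=2mn$ about the zero price vector, and $\sigma=2nR_0^2/\mu$. On this ball $|F_l|\le m+1+R_0/\mu$, so $|g|\le\sigma$.

An iteration measures the $2d$ points at distance $\kappa$ from the center along the coordinate axes. It then does one of two things.

*Reset.* Suppose every result is a vector of norm at most $2\sigma$, as happens in the first iteration. At each of the points, $|g|\le3\sigma$ and the distance to $p^*$ is at most $2$, so $\Phi\le6\sigma$. By convexity the same bound holds on the ball $Y$ of radius $\kappa/\sqrt n$ about the center.

If $12\Lambda\sigma\le\delta^2$, stop and output the center. This output is correct, because $|\nabla f|^2\le2\Lambda\Phi$. Otherwise record $Y$ and halve $\sigma$. With the new value, $\Phi\le12\sigma$ on $Y$.

*Cut.* Otherwise some result is a vector of norm above $2\sigma$, or is high. The members obtain a valid vector $v$, by (7) and (8) in the first case and by Lemma 7 in the second. With $\beta=4\kappa=1/(2n)$, they replace $E$ by

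$$
E'=\{w:\ |w|^2+\beta(v\cdot w+1)(v\cdot w-\beta)\le1\}.
$$

By validity, $E'$ contains every point of $E$ with $\Phi\le\kappa\sigma$, including $p^*$.

Completing the square shows that $E'$ has its center in $E$, one semi-axis $\sqrt{H/(1+\beta)}$, and $d-1$ semi-axes $\sqrt H$, where $1\le H\le1+5\beta^2/4$. All semi-axes lie in $[1/2,2]$, and

$$
\Big(\frac{\operatorname{vol}E'}{\operatorname{vol}E}\Big)^2=\frac{H^d}{1+\beta}\le\exp\Big(\frac{5n\beta^2}4-\frac{3\beta}4\Big)=e^{-1/(16n)}. \tag{11}
$$

**Number of iterations.** Just after a reset, the set $p^*+(\kappa/12)(Y-p^*)$ lies in $E$ and has $\Phi\le\kappa\sigma$. It occupies a fraction at least $(\kappa^2/(12\sqrt n))^n$ of the volume of $E$. Valid cuts keep this set until the next reset. By (11), there can be at most $J$ consecutive valid cuts.

After at most $J$ cuts, the bounds on the centers and semi-axes show two things in the current coordinate. The center $a$ of $Y$ has norm at most $2^{J+1}\le R$. Also, $Y$ contains the ball about $a$ of radius $2^{-J}\kappa/\sqrt n\ge1/R$. By induction, the hypothesis of Lemma 7 holds whenever it is needed, and every cut is valid.

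The search stops after $O(b)$ resets. It therefore uses at most $N_0=\mathrm{poly}(n)\,b$ operations. We may take $N_0\ge2\ln(n^3/\varepsilon)$.

**Deterministic zero tests.** There are $\mathrm{poly}(n)\,b$ cuts, and each at most doubles $\|B\|$. Hence all evaluated prices, all readings and all entries of $B$ have size at most $2^{\mathrm{poly}(n)b}$, while $\sigma\ge2^{-O(b)}$. The integers in Lemma 6 thus have $\mathrm{poly}(n)\,b$ bits. Announcing them in full gives the deterministic claim.

**Randomized zero tests.** Suppose member $l$ holds integers $a_{1,l},\dots,a_{r,l}$. The following *fingerprint* checks at once whether all the sums $\sum_la_{h,l}$ vanish. Take fresh independent uniform numbers $\xi_1,\dots,\xi_r\in[0,1]$ from $\omega$. Member $l$ announces $\sum_h\xi_ha_{h,l}$ modulo $1$, rounded to a multiple of $1/(32n)$. Accept if the total is within $1/32$ of an integer.

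This costs $O(n\log 2n)$ bits. If all the sums vanish, it accepts. Otherwise the unrounded total is uniform modulo $1$, and it accepts with probability at most $1/8$.

The members keep a record of the operations performed, and repeat the following round $4N_0$ times.

1. Fingerprint together all zero tests in the record that were answered "zero".
2. If the fingerprint rejects, delete the last operation.
3. If it accepts, perform and record the next operation of the search, using a fresh fingerprint if that operation is a zero test. If the search has stopped or its next operation is undefined, record an idle operation.

An answer "nonzero" is never wrong, and evaluations are reproducible. So the record agrees with the error-free search up to its first false "zero". Let $\Psi$ be the length of this correct prefix minus the number of remaining operations in the record.

If the record is correct, a round extends it correctly with conditional probability at least $7/8$. If it is incorrect, a round shortens it with conditional probability at least $7/8$. In either event $\Psi$ rises by one, and otherwise it falls by one.

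By the Azuma–Hoeffding inequality, $\Psi$ falls more than $3N_0/2$ times with probability at most $e^{-N_0/2}\le\varepsilon/n^3$. Outside this event, $\Psi\ge N_0$ at the end, so the record contains the whole error-free search and its output. If the record contains no output, the members keep their base prices. The total cost is $\mathrm{poly}(n)\,b$. ∎

### Proof of Lemma 3

Base prices start at zero. A successful search outputs nonnegative prices, by Lemma 1(2) and $\delta\le\mu$. This proves the first claim.

Suppose every search succeeds. Fix a phase $j$ and a market $l$. At the base vector reached at the end of the window of $G(l)$, we have $|F_l|\le j\delta$.

Every $k\in\mathrm{Up}(l)\setminus G(l)$ has $\mathrm{Up}(k)\subsetneq\mathrm{Up}(l)$, and so has a smaller key. Hence the base prices that change later in the phase all belong to markets outside $\mathrm{Up}(l)$. The pairs recorded in part 3 lead from this base vector to the one at the end of the phase, by making these at most $n$ changes one at a time.

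Suppose $|F_l|>(j+1)\delta$ at the end of the phase. Then one of these changes moves $F_l$ by more than $\delta/n$. So $l$ hears a pair whose sender was outside $\mathrm{Up}(l)$, and $\sum_k|\mathrm{Up}(k)|$ increases.

This sum starts at $n$, never decreases, and is at most $n^2$. Some phase $j\le n^2$ must therefore end with $|F_l|\le(j+1)\delta$ for every $l$. In all later phases every group passes its first check, so the base prices never change again. Finally, $(j+1)\delta\le2n^2\delta=\mu$. ∎

### Proof of Theorem 4

Each posted price is determined by the data in (A1) and the market's own readings, so (A1) and (A2) hold. Formula (2) gives (A3), and summing it over $i\in\mathcal A_l$ gives (P1).

The list never has more than $n^5$ pairs, so a broadcast takes at most $2n^7$ slots. There are $n^4$ windows in total, and the whole schedule takes $O(n^{11}N)$ slots. Since $b\le\mathrm{poly}(n)\log(m/\varepsilon)$, this gives (P2) and the deterministic bound.

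At most $n^3$ searches are made, each with a fresh part of $\omega$. As long as the earlier ones have succeeded, Lemma 3 shows that Lemma 2 applies to the next one. So all succeed with probability at least $1-\varepsilon$, and with certainty in the deterministic version. Lemmas 3 and 1(4) then give (P3). ∎

### Proof of Theorem 5

Let agents 1 and 2 share a good. Their utilities will depend only on that good, and all other agents have zero utility. Describe a request $x$ for this good by $s=x$ for agent 1 and by $s=1-x$ for agent 2.

**A random profile.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For $\zeta\in\{1/4,1/2,3/4,1\}$, put $\varphi_\zeta(r)=\chi(r)(1+\zeta r)\ge0$. Choose an absolute constant $\gamma\in(0,1/4]$ such that $\gamma|\varphi_\zeta'|\le1/2$ and $\gamma|\varphi_\zeta''|\le1/2$ everywhere.

For $i=1,2$ and $1\le j\le8T$, draw $\zeta_{i,j}$ independently and uniformly from the four values. Define

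$$
w_j=\frac14\Big(\frac\gamma{20}\Big)^{j-1},\qquad c_1=\frac12,\qquad c_{j+1}=c_j-\frac{\gamma w_j}2(\zeta_{1,j}+\zeta_{2,j}),
$$

and $I_j=[c_j-w_j,c_j+w_j]$. Then $I_{j+1}$ lies in the middle half of $I_j$. If one of $\zeta_{1,j},\zeta_{2,j}$ varies while the other draws are fixed, $I_{j+1}$ takes four disjoint positions. Let

$$
2U_i^{[j]}(x)=2x-\frac{x^2}2-\gamma\sum_{h\le j}w_h^2\,\varphi_{\zeta_{i,h}}\Big(\frac{s-c_h}{w_h}\Big).
$$

At any point, at most one term of the sum has a nonzero second derivative. Hence $(U_i^{[j]})''\le-1/4$. These utilities are also increasing, vanish at $0$, and are at most $1$.

On the middle half of $I_j$, all terms of the sum are affine. It follows by induction that $U_1^{[j]}(s)+U_2^{[j]}(1-s)$ has derivative $c_{j+1}-s$ there, so it is maximized at $c_{j+1}$.

The true profile is $U^{[8T]}$. By monotonicity and strong concavity, a feasible allocation in which agent 1's request lies outside $I_{8T+1}$ loses more than $w_{8T+1}^2/4$ in welfare.

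**A slow sequence of best responses.** Fix $\omega$, and fix a rule that selects a best response from an agent's utility and the history. We build a history in $8T$ trials, starting from the empty one.

In trial $j$, reveal $\zeta_{1,j}$ and $\zeta_{2,j}$, and compute the selected responses to the current history under $U^{[j]}$. If the $s$-values of agents 1 and 2 both lie outside $I_{j+1}$, append these messages as the next slot. Otherwise discard them.

We have $U_i^{[8T]}\le U_i^{[j]}$, with equality when $s\notin I_{j+1}$. Passing to the true profile thus leaves the payoff of an appended message unchanged and raises no other payoff. So the appended slots form a sequence of best responses for the true profile. In each of them, agent 1's request lies outside $I_{8T+1}$.

Given the earlier draws, agent 1's response in trial $j$ does not depend on $\zeta_{2,j}$. It therefore lies in $I_{j+1}$ with probability at most $1/4$, and the same holds for agent 2. Each trial appends a slot with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $T$ slots are appended with probability at least $1-e^{-9T/4}>1/2$.

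This holds for every $\omega$. Averaging over the finitely many profiles, we find one for which, with probability greater than $1/2$, some sequence of best responses is infeasible in slot $T$ or loses more than $w_{8T+1}^2/4$ there. The hypothesis of the theorem now forces

$$
\varepsilon>\frac{w_{8T+1}^2}4=\frac1{64}\Big(\frac\gamma{20}\Big)^{16T}.
$$

Since $T\ge1$, this gives $T\ge c\log(1/\varepsilon)$ for an absolute constant $c>0$. ∎
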